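# The Price of Preventing Effort Degradation: Online Contracts for Creators with Hidden Budgets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the creator-economy model of Liu, Zheng, Wu and Chen, myopic creators share one production technology, which includes Generative AI (GenAI), and differ in hidden effort budgets. Quality is deterministic and observed exactly. A platform that knew the technology could obtain essentially every creator's best work at cost. We ask how much it must lose, in overpayment plus degraded quality, when the technology is unknown. With one new creator in each of $T$ rounds, the minimax loss is $\tilde\Theta(T^{1/4})$ for i.i.d. budgets and $\tilde\Theta(T^{1/3})$ for adversarial budgets. For a fixed population that responds in every round, it is $O(\log^2T)$ per creator. The upper bounds hold for every compact technology and need no GenAI detector, smoothness, or parametric contract family. They also bound profit regret against the best degradation-free contract, for every increasing Lipschitz revenue. The lower bounds hold even with a perfect detector and a bi-Lipschitz human effort curve.

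## CCS CONCEPTS

• **Theory of computation → Online learning theory; Algorithmic mechanism design.**

## 1 INTRODUCTION

Content platforms pay creators according to the quality of their work. Liu et al. [8] observed that GenAI complicates this arrangement. A cheap action of moderate quality can attract creators who are able to do better, which they call *effort degradation*. Their remedy combines a GenAI detector, an estimate of the human effort that matches GenAI's quality, and a bandit search over a $d$-parameter family of contracts. Their regret bound is $O(T^{d/(d+1)})$.

Their model has an unusual feature. Every creator needs the same effort to reach a given quality, and only the effort budget is private. Private information therefore earns no rent: an informed platform can reimburse effort and add an arbitrarily small bonus for quality. Any overpayment or degradation is a cost of learning. In this work, we ask: *how large must this cost be, when the platform may use any contract?*

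There are two challenges. First, degradation is invisible, because a creator who holds back looks like a creator with a smaller budget. Second, experiments interfere with each other. An overpaid quality level acts just as GenAI does, attracting every more capable creator. The platform can keep those creators in place only by overpaying them too.

Our solution places *walls*, small upward steps in the payment, that confine each experiment to a short range of qualities. Their spacing trades overpayment against degradation. We show that this trade-off is unavoidable and that it determines the optimal rates.

Our contributions are as follows. All of them assume a common deterministic technology, myopic creators, and a known horizon.

- For one new creator per round with i.i.d. budgets from an unknown distribution, we achieve total loss $O(T^{1/4}\log^7T)$ (Theorem 1).
- For adaptively chosen budgets, we achieve $O(T^{1/3}\log^4T)$ (Theorem 2).
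- For a fixed population, as in [8], we achieve $O(\log^2T)$ per creator (Theorem 3).
- We prove lower bounds of $\Omega(T^{1/4})$ and $\Omega(T^{1/3})$ for the first two settings (Theorem 4). The second needs only budgets that drift upward on a fixed schedule.

The upper bounds allow any number of GenAI tools and forms of human–AI collaboration, which [8] leaves outside its model.

## 2 PRELIMINARIES

### 2.1 Online Contract Design

**Content Creation.** A *technology* is a compact set $\mathcal A\subseteq[0,1]^2$ of (effort, quality) pairs containing $(0,0)$. In [8], it consists of a human curve $(z,g(z))$, which we take to be continuous, and one GenAI action $(\hat z,g_{ai})$. Define

$$c(q)=\min\{e:(e,q')\in\mathcal A,\ q'\ge q\},$$

with $c(q)=1$ if this set is empty. Then $c$ is nondecreasing and $c(0)=0$. GenAI typically makes $c$ jump at $g_{ai}$.

**Contract.** A contract is an upper semicontinuous function $f:[0,1]\to[0,\infty)$.

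**Creator.** The creator of round $t$ has a budget $z_t$. She chooses $(e_t,q_t)\in\mathcal A$ with $e_t\le z_t$ to maximize $f_t(q_t)-e_t$. Her *cap* $b_t$ is the highest quality she can afford. Our upper bounds allow arbitrary tie-breaking.

**Platform.** The platform posts $f_t$ and observes only $q_t$. It knows $T$, but neither $\mathcal A$ nor the budgets.

### 2.2 Problem Formulation

The loss in round $t$ and the regret are

$$\ell_t=\underbrace{b_t-q_t}_{\text{degradation}}+\underbrace{f_t(q_t)-e_t}_{\text{rent}},\qquad \mathfrak R_T=\mathbb E\sum_{t=1}^T\ell_t .$$

Both terms of $\ell_t$ are nonnegative.

**Relation to Profit.** Let the expected revenue $r(q)$ be nondecreasing and $\rho$-Lipschitz. A degradation-free contract earns at most $r(b_t)-c(b_t)$ in round $t$. All contracts we post are nondecreasing, so $e_t\le c(b_t)$; otherwise the action $(c(b_t),b_t)$ would be strictly better. Hence

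$$[r(b_t)-c(b_t)]-[r(q_t)-f_t(q_t)]\le\max\{1,\rho\}\,\ell_t. \tag{1}$$

Thus $\mathfrak R_T$ controls profit regret against every degradation-free contract, without any revenue observations. If best effort maximizes $r(q)-e$ among each creator's affordable actions, this benchmark dominates every contract.

**Menus.** A *menu* is a finite set of qualities, called *items*, that includes $0$ and has prices $p(y)\ge0$. It defines the contract $f(q)=\max_{y\le q}p(y)$. The rent of an item is $u(y)=p(y)-c(y)$. The creator's *pick* is the largest item $y\le q$ with $p(y)=f(q)$, which the platform can read from $q$.

**Lemma 1.** *A creator with cap $b$ picks an item $y$ that maximizes $u$ among the items at most $b$. Her loss is at most $b-y+u(y)$.*

Lemmas 1–4 are proved in Appendix A.

Let $G_k=\{0,2^{-k},\dots,1-2^{-k}\}$, and let $b^{(k)}$ be the largest point of $G_k$ that is at most $b$. Intervals are half-open, except that those ending at $1$ are closed.

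Our algorithms keep a set $X\subseteq G_K$ of *known* points, with $0\in X$, and estimates satisfying

$$0\le\hat c(x)-c(x)\le E\qquad(x\in X). \tag{2}$$

The *base menu* prices $x\in X$ at $\hat c(x)+\sigma x$, where $\sigma2^{-K}>E$. Its rents increase strictly along $X$ and lie in $[0,\sigma+E]$. Each creator therefore picks her *regular item* $x(b)$, the largest known point at most $b$.

### 2.3 Design Challenges

The following calculation is only a guide to the proofs. To lose at most $\epsilon$ per round, the platform must price about $1/\epsilon$ items, each with a cost uncertain by about $\epsilon$. With walls at distance $w$, discovering an item causes degradation of about $w$, or $w/\epsilon$ in total.

With i.i.d. caps, all items between two walls can be tested together, for a total rent of about $\epsilon/w^2$. The best $w$ gives a learning cost of $\epsilon^{-1/3}$. Balancing this with $\epsilon T$ gives $T^{1/4}$.

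If caps drift upward, these items become testable one at a time, and the rent grows to $1/w$. The learning cost becomes $\epsilon^{-1/2}$, which gives $T^{1/3}$.

## 3 CONTRACT DESIGN

In this section, budgets are i.i.d., and $P$ denotes the unknown distribution of caps.

### 3.1 The Algorithm

**Solution Setup.** For $T\ge16$, set

$$K=\lceil\log_2T\rceil,\quad\Lambda=\lceil T^{1/4}\rceil,\quad\lambda=\lceil\ln(8T^5)\rceil,\quad L=(K+3)\big((K+1)^2+4\big).$$

We start with $X=\{0\}$, $\hat c(0)=0$ and $E=2^{-L}$, and work in *sweeps*. Within a sweep, $X$ and $E$ are frozen, $\sigma=2^{K+1}E$, and $\xi=2^{K+2}E$. Base rents then lie in $[0,\xi]$.

A sweep produces new estimates with errors in $[0,2\xi]$. When it ends, we truncate these estimates at $1$, add their points to $X$, and set $E\leftarrow2\xi$. There will be at most $(K+1)^2$ sweeps, so throughout

$$2^{K+2-L}\le\xi<2^{-3K}.$$

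**Lemma 2.** *With probability at least $1-1/T$, the following holds for every interval $I$ with endpoints in $G_K\cup\{1\}$ and every window of $n$ consecutive rounds. The number of caps in $I$ lies between $nP(I)/2-\lambda$ and $2nP(I)+\lambda$.*

We analyze the algorithm on this event, using three consequences.

- **(a)** If some window of length $n$ has at least $9\lambda$ caps in $I$, then $nP(I)\ge4\lambda$. Whenever $nP(I)\ge4\lambda$, every window of length $n$ has a cap in $I$.
- **(b)** If some window of length $n$ has at most $9\lambda$ caps in $I$, then $nP(I)\le20\lambda$, and every window of length at most $n$ has at most $41\lambda$.
- **(c)** If $nP(I)\ge20\lambda$, every window of length $n$ has at least $9\lambda$ caps in $I$.

The steps below use a parameter $N$, which doubles from phase to phase.

**Step 1: Direct Measurement.** A *tail test* of $y$ offers the base items below $y$, together with $y$ at price $2$. Exactly the creators with cap at least $y$ pick it. The test *passes* at the $9\lambda$-th pick.

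To measure $y$ directly, run a tail test until it passes, say after $n$ rounds. Then bisect the price of $y$ in $[0,2]$ down to width $\xi$, keeping the other items unchanged. Post each trial price for $n$ rounds, and count it as accepted if anyone picks $y$. Return the upper endpoint.

**Lemma 3.** *If $P([y,1])\ge4\lambda/N$, direct measurement takes $O(NL)$ rounds and has error in $[0,2\xi]$. All but $O(\lambda L)$ creators in these rounds pick their regular items at base prices.*

**Step 2: Parallel Measurement.** A *cell* is an interval $[x,x')$ between consecutive known points. Its *candidate* is a middle point of $G_K$ in its interior, if there is one.

This step receives $n_c$ cells with candidates. Each has mass at least $4\lambda/N$ and satisfies $\hat c(x')-\hat c(x)\le D$, where

$$2^{-K}\le D\le1,\qquad n_cD\le4 .$$

From left to right, form groups $H_1,\dots,H_g$ of $\Lambda$ cells, leaving a remainder of fewer than $\Lambda$. Measure the candidates of $H_g$ and of the remainder directly.

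For $i<g$, the *region* of $H_i$ is the smallest interval containing $H_i\cup H_{i+1}$. Treat the odd $i$ in one *pass* and the even $i$ in another, so that the regions of a pass are disjoint. Only the candidates of $H_i$ are measured in its region. Put $\delta=D/\Lambda^2$ and define the walls by

$$\nu(q)=2\delta\cdot\#\{\text{regions of this pass with right endpoint at most }q\}.$$

Offer each known $x$ at its base price plus $\nu(x)$. Offer each unfinished candidate $y$ at $a_y+s_y+\nu(y)$. Initially $s_y=\delta$, and $a_y$ is the estimate at the left endpoint of its cell. Update as follows.

1. If a known item $x$ is picked, set $a_y\leftarrow a_y+s_y$ for every unfinished candidate $y<x$ in the same region as $x$.
2. If $y$ is picked and $s_y>\xi$, halve $s_y$.
3. If $y$ is picked and $s_y\le\xi$, return $a_y+s_y$ as its estimate and withdraw it.

**Lemma 4.** *A pass takes $O(\Lambda^2L\lceil N/\Lambda\rceil)$ rounds and has errors in $[0,2\xi]$. Every rent is at most $8\Lambda^{-3}+\xi$. The total degradation exceeds $\sum_t(b_t-x(b_t))$ by at most $\Lambda L$.*

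**Step 3: Choosing What to Measure.**

> **Algorithm 1.** For each phase $N=1,2,4,\dots$:
>
> *Top sweep.* Bisect over the grid points between $\max X$ and $1$, using tail tests that fail after $N$ rounds. Treat $\max X$ as passed and $1$ as failed. This yields adjacent points, the lower passed and the upper failed. If the lower one is new, measure it directly.
>
> *Then repeat the following sweep $K$ times.* Post the base menu for $N$ rounds. Call a cell *busy* if it has a candidate and its left endpoint was picked at least $9\lambda$ times. Assign each busy cell the smallest $D\in\{1,\frac12,\dots,2^{-K}\}$ with $D\ge\hat c(x')-\hat c(x)$. Run Step 2 on each class in turn.

Prices are truncated at $4$. This never binds on the event of Lemma 2.

### 3.2 Theoretical Analysis

**Theorem 1 (I.i.d. Budgets).** *For every technology and every budget distribution, Algorithm 1 has $\mathfrak R_T=O(T^{1/4}\log^7T)$.*

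*Proof.* The complement of the event in Lemma 2 contributes $O(1)$. Phase $N$ lasts at least $N$ rounds, so at most $K+1$ phases begin. Each has $K+1$ sweeps.

*The steps receive valid inputs.* By (a), after each top sweep either $X=\{0\}$ or $P([\max X,1])\ge4\lambda/N$. Every candidate lies below $\max X$, so Lemma 3 applies to it. Busy cells have mass at least $4\lambda/N$, again by (a).

By (2), the estimated increments of any set of cells sum to at most $1+2^KE\le2$. In a class with $D>2^{-K}$, each increment exceeds $D/2$, so $n_cD\le4$. In the last class, $n_cD\le1$.

*Cost of experiments.* A pass occurs only if at least $\Lambda$ cells are busy, so $N\ge\Lambda$ and the pass takes $O(\Lambda NL)$ rounds. Each class needs two passes and fewer than $2\Lambda$ direct measurements. A top sweep needs at most $K$ tail tests, each affecting at most $9\lambda$ creators, and one direct measurement. Phase $N$ therefore lasts $O(K^2\Lambda NL)$ rounds.

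Charge every round $b_t-x(b_t)+8\Lambda^{-3}+\xi$. By Lemmas 3 and 4, the remaining loss is $O(K^2\Lambda L\lambda)$ per phase. The terms $8\Lambda^{-3}+\xi$ sum to $O(\Lambda)$ over the horizon.

*Cost of the regular items.* Consider $X$ at the end of phase $N$. A cell that still has a candidate cannot have been halved in all $K$ sweeps. It therefore lies in a cell that had a candidate but was not busy, and by (b) its mass is at most $20\lambda/N$. The same bound holds for the tail $[\max X+2^{-K},1]$, unless $\max X+2^{-K}=1$.

These cells and this tail are disjoint intervals $I$, and from then on

$$b-x(b)\le2^{-K}+\sum_I|I|\,\mathbb 1\{b\in I\}.$$

If the next phase has $n$ rounds, Lemma 2 bounds the sum of the right side over that phase by

$$n2^{-K}+40\lambda n/N+\lambda=n2^{-K}+O(K^2\Lambda L\lambda).$$

In the first phase, the sum is at most the phase length, $O(K^2\Lambda L)$. Adding all phases gives $O(K^3L\lambda\Lambda)=O(T^{1/4}\log^7T)$. □

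## 4 EXTENSION TO OTHER CREATOR POPULATIONS

### 4.1 Adversarial Budgets

Now an adversary chooses $z_t$ knowing the past, but not the platform's coin tosses in round $t$. A rejected offer no longer shows that the price was too low, since capable creators may have stopped arriving. We therefore learn only from acceptances.

**Solution Setup.** For $T\ge16$, let $m=\lceil\frac13\log_2T\rceil$ and $\Lambda=2^m$. Use the grid $G_{2m}$, with

$$\sigma=\Lambda^{-3},\qquad\eta=\Lambda^{-8},\qquad E=|X|\eta\le\Lambda^{-6}.$$

Initially $X=\{0\}$ and $\hat c(0)=0$.

For each level $k=1,\dots,2m$, write $h=2^{-k}$. The *blocks* of level $k$ are the dyadic intervals of length $\min\{1,\Lambda h\}$. Counting each level separately, there are $M=m+2\Lambda-2\in[\Lambda,3\Lambda]$ blocks.

If the left endpoint of a block $B$ is known, its *target* is the smallest unknown point $y\in G_k\cap B$, if any. In particular, $y-h$ is known. Each pair $(B,y)$ has its own *search*, with a value $U$ that starts at $2$. Its *trials* are the $J=16m+4$ numbers

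$$2^{-j}\quad\text{and}\quad U-2^{-j},\qquad j=-1,0,\dots,8m.$$

> **Algorithm 2.** In each round, choose a uniformly random block $B$. If it has a target $y$, choose a uniformly random trial $v$. If $v\ge0$, run the following probe with probability $\min\{1,h/v\}$. In all other cases, post the base menu.
>
> *Probe.* Start from the base menu. Delete the items of $B$ above $y$, and add $v$ to the prices of all items to the right of $B$. Offer $y$ at $\hat c(y-h)+v+\sigma x$, where $x$ is the largest known point below $y$.
>
> If $y$ is picked, set $U\leftarrow\min\{U,v\}$. At the search's $Q$-th such acceptance, where $Q=64J^2$, add $y$ to $X$ with $\hat c(y)=\min\{1,\hat c(y-h)+U\}$.

### 4.2 Theoretical Analysis

**Theorem 2 (Adversarial Budgets).** *For every technology and every adaptive adversary, Algorithm 2 has $\mathfrak R_T=O(T^{1/3}\log^4T)$.*

*Proof.* We analyze the run until (2) first fails. For a search $(B,y)$, put

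$$\Delta=c(y)-c(y-h),\qquad s=\max\{\Delta,h\},\qquad\tau=c(y)-\hat c(y-h).$$

Then $\Delta-E\le\tau\le\Delta$ and $E<h$.

*Responses to a probe.* Call a creator *exposed* to the search if her cap is at least $y$ and her regular item lies in $B$. This definition applies whether or not $B$ is probed.

In a probe, $u(y)=v-\tau+\sigma x\le v+E+\sigma x$. This is below the rent of every item to the right of $B$. Unexposed creators therefore keep their regular items. An exposed creator picks $x$ or $y$. She picks $y$ if $v>\tau+E$, and only if $v\ge\tau$. In particular, $U\ge\tau$ always holds.

*Accuracy.* Let $\gamma=U-\tau-E$, which never increases. While $\gamma>\eta$, call one trial *useful*:

- If $U\ge4s$, take the power of two in $[2s,4s)$.
- Otherwise, take $U-2^{-j}$ with $2^{-j}\in[\gamma/2,\gamma)$.

Both are on the trial list, exceed $\tau+E\ge0$, and are below $4s$. Accepting the first makes $U<4s$. Accepting the second at least halves $\gamma$. Since $\gamma\le2$, after $J/2$ useful acceptances we have $\gamma\le\eta$.

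Condition on the past and on an exposed creator. A useful acceptance has probability at least $h/(4MJs)$. Any accepted trial has $v\ge\Delta-h$, so it is run with probability at most $2h/s$. The total probability of an acceptance is thus at most $2h/(Ms)$. Each acceptance is therefore useful with conditional probability at least $1/(8J)$, as long as $\gamma>\eta$.

By comparison with a binomial of mean $8J$, the probability that $\gamma>\eta$ after $Q$ acceptances is at most $e^{-3J}\le T^{-3}$. If $\gamma\le\eta$, the new error lies in $[0,E+\eta]$, which preserves (2) because $|X|$ grows by one. There are at most $2\Lambda^2\le T^2$ searches, so (2) ever fails with probability at most $1/T$. Payments are at most $4$, so this event contributes $O(1)$.

*Number of exposures.* The power of two in $[2s,4s)$ is always accepted by an exposed creator. Each exposure thus yields an acceptance with probability at least $h/(4MJs)$. A search has at most $4QMJs/h$ exposures in expectation.

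*Loss.* We account for four sources.

1. The base rent is at most $2\sigma$ per round.
2. Walls are paid to unexposed creators only at levels $k>m$, each of which has $1/(\Lambda h)$ blocks. Since $v\min\{1,h/v\}\le h$, the expected wall per round is at most $m/(\Lambda M)\le m/\Lambda^2$.
3. An exposed creator faces her block's probe with probability at most $1/M$. The probe adds degradation at most $\Lambda h$. Given that the block is chosen, it adds expected rent at most $h$. We charge $2h$ per exposure.
4. If $b^{(2m)}\in X$, then $b-x(b)\le\Lambda^{-2}$. Otherwise, let $k$ be least with $b^{(k)}\notin X$, so that $b-x(b)\le2h$. The level-$k$ block containing $b$ has the known left endpoint $b^{(\max\{k-m,0\})}$ and a target at most $b$. The creator is exposed to that search, and we charge it another $2h$.

At each level, the values $s$ sum to at most $2$. The total is therefore

$$O(Tm/\Lambda^2)+\sum_{\text{searches}}4h\cdot\frac{4QMJs}{h}=O(mQMJ)=O(T^{1/3}\log^4T).\qquad\square$$

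### 4.3 A Fixed Population

In [8], the same $n$ creators respond in every round. We sum the loss over them.

**Theorem 3 (Fixed Population).** *For every technology and any $n$ fixed budgets, the platform can achieve $\mathfrak R_T=O(n\log^2T)$.*

*Proof.* Let $K=\lceil\log_2T\rceil$ and $\eta=2^{-3K}$. For $k=1,\dots,K$, we learn $X_k=\{0\}\cup\{b_i^{(k)}:i\le n\}$, with errors in $[0,k\eta]$.

Given $X_{k-1}$, let $x^+$ be the successor of $x$ in it. For the last point, use $\hat c(x^+)=1$. Put

$$y_x=x+2^{-k},\qquad D_x=|\hat c(x^+)-\hat c(x)|+2^{-2K},\qquad\nu(x)=2\sum_{x'<x}D_{x'}.$$

Offer $x$ at $\hat c(x)+\nu(x)$ and $y_x$ at $\hat c(x)+\nu(x)+v_x$, where $0\le v_x\le D_x$.

Since $K\eta<2^{-2K}$, both rents are below $\nu(x)+2D_x$, while $u(x)\ge\nu(x)$. A creator with $b^{(k-1)}=x$ therefore picks $x$ or $y_x$. If she can reach $y_x$, her choice compares $v_x$ with $c(y_x)-c(x)$, which is less than $D_x$.

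One round with all $v_x=D_x$ thus reveals $X_k$. A further $O(K)$ rounds bisect all the needed increments in parallel, each to accuracy $\eta$ from above. Because $\sum_xD_x=O(1)$, each round costs $O(n)$.

After $O(K^2)$ rounds, post the base menu on $X_K$ with $\sigma=2^{-K}$. It loses $O(n/T)$ per round. □

## 5 LOWER BOUNDS

**Theorem 4 (Lower Bounds).** *With one creator per round, every algorithm has regret $\Omega(T^{1/4})$ on some instance with i.i.d. budgets. It also has regret $\Omega(T^{1/3})$ on some instance with independent budgets whose distribution follows a fixed schedule.*

*Both bounds hold under all of the following conditions:*

- *Human effort, as a function of quality, has slopes in $[\frac14,\frac34]$, and there is one known GenAI action.*
- *The platform has a perfect detector and is told each cap after its round.*
- *Ties are broken toward higher quality.*

*They also hold for profit regret against the best degradation-free contract, with known revenue $r(q)=q$.*

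### 5.1 Hard Instances

Fix an integer $k\ge2$. Take $\kappa=k$ for the i.i.d. bound and $\kappa=1$ for the other. Put

$$M=\kappa k,\qquad T_0=Mk^2,\qquad\epsilon=\frac1{4Mk},\qquad\bar\theta=\frac{\epsilon}{16}.$$

We show that the first $T_0$ rounds cost $\Omega(k)$. Choosing the largest $k$ with $T_0\le T$ then proves the theorem.

**Technology.** For $i\le M$, *row* $i$ is $[\alpha_i,\beta_i]$, where $\alpha_i=\frac12+\frac{i-1}{2M}$ and $\beta_i=\alpha_i+\frac1{4M}$. Row $M+1$ is $\{1\}$, with $\beta_{M+1}=1$. Divide each of the first $M$ rows into $k$ *sites* $I_j$ of length $\epsilon$, with centers $y_j$.

Draw the $\theta_j$ independently and uniformly from $[0,\bar\theta]$. The human effort needed for quality $q$ is

$$w(q)=\frac q2+\sum_j\min\Big\{\theta_j,\ \frac14\Big(\frac\epsilon2-|q-y_j|\Big)^+\Big\}.$$

The GenAI action is $(\frac1{16},\frac14)$, and the contract may price it separately. A tie between it and human work of the same quality is broken by a fixed rule.

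A creator *uses shortcut* $j$ if she chooses $q\in I_j$ where $\theta_j$ is strictly the smaller term in the minimum. A creator with cap $y_j$ who does not use shortcut $j$ degrades by at least $\epsilon/4$.

**Creators.** Caps are independent across rounds and of $\theta$, and cap $b$ is realized by budget $w(b)$. With probability $\frac12$, the cap is $1$. Otherwise, it is the center of a uniformly random *active* site.

If $\kappa=k$, all sites are always active. If $\kappa=1$, divide time into $k$ equal epochs, and let only the $i$-th site from the left of each row be active in epoch $i$.

Let $T_j$ be the last round in which site $j$ is active. In both cases,

$$\sum_{t\le T_j}\Pr(b_t=y_j)=k/2. \tag{3}$$

### 5.2 Proof of Theorem 4

Let $\mathfrak R$ be the loss over $T_0$ rounds, averaged also over $\theta$. Let $t_j$ be the first round in which shortcut $j$ is used. Call $j$ *cheap* if $\theta_j\le\bar\theta/2$, and put

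$$\pi_j=\Pr(j\text{ is cheap},\ t_j\le T_j),\qquad Z=\sum_j\pi_j .$$

**Undiscovered shortcuts are costly.** The cap $b_t$ is independent of $\theta$ and the past. By (3), the expected number of rounds $t\le T_j$ with $b_t=y_j$, $j$ cheap and $t_j\ge t$ is at least $\frac k2(\frac12-\pi_j)$. Removing the round $t=t_j$ subtracts at most $\pi_j$. Every remaining round costs at least $\epsilon/4$. Since $k/2+1\le k$,

$$\mathfrak R\ge\frac\epsilon4\sum_j\Big(\frac k4-k\pi_j\Big)=\frac k{64}-\frac Z{16M}. \tag{4}$$

**Discoveries are costly.** Let $V_t(b)$ be the utility that a creator with cap $b$ would obtain in round $t$. It is nonnegative and nondecreasing in $b$.

Fix a site $j$ in row $i$. Consider a *shadow run* with the same coin tosses, caps and other parameters, but with $\theta_j=\infty$. Denote its contracts and utilities by $f_t^j$ and $V_t^j$. Put

$$S_t(b)=\max\{f_t^j(q)-q/2:\ q\in I_j,\ q\le b\},$$

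which is $-\infty$ if the set is empty. While the two runs post the same contract,

$$V_t(b)=\max\{V_t^j(b),\ S_t(b)-\theta_j\}.$$

If the first term is larger at $b_t$, both runs have the same best responses. If the second is larger, the shortcut is used. Equality has probability zero, because the shadow run is independent of $\theta_j$. Hence, almost surely, the runs agree before $t_j$, and

$$t_j=\min\{t:\theta_j<S_t(b_t)-V_t^j(b_t)\}.$$

Fix $t\le T_j$. Let $\mathcal G$ consist of the coin tosses, the other parameters, and the caps before round $t$. Then $\mathcal G$ determines $f_t^j$, and it determines a threshold $a$ with $\{t_j\ge t\}=\{\theta_j\ge a\}$ almost surely.

Call a use of the shortcut *far* if the cap lies in a higher row than $i$. A far use causes degradation at least $1/(4M)$.

Suppose instead that the first use occurs at time $t$ with a cap in row $i$. Site $j$ must then be active, since caps from its row in earlier epochs lie below it. Moreover, $\theta_j<S_t(1)-V_t^j(\alpha_i)$. We distinguish two cases, both determined before $b_t$ is drawn.

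*Case 1: $\theta_j<S_t(1)-V_t^j(\beta_{i+1})$.* Every cap in row $i+1$ would also use the shortcut. That row is at least as likely as row $i$. So this case has probability at most that of a far use of $j$ at time $t$.

*Case 2: otherwise.* Now $\theta_j$ lies in a $\mathcal G$-measurable interval of length $D^j=V_t^j(\beta_{i+1})-V_t^j(\alpha_i)$.

On $\{t_j\ge t\}$, we have $V_t(\alpha_i)=V_t^j(\alpha_i)$ and $V_t\ge V_t^j$. Therefore

$$D^j\le D_{i,t}:=V_t(\beta_{i+1})-V_t(\alpha_i).$$

A cheap first use at time $t$ requires $a\le\bar\theta/2$, and then $\Pr(t_j\ge t\mid\mathcal G)\ge\frac12$. The cap lies in row $i$ with probability $1/(2M)$. The conditional probability of a cheap first use in Case 2 is thus at most

$$\frac1{2M}\cdot\frac{D^j}{\bar\theta}\,\mathbb 1\{a\le\bar\theta/2\}\le\frac{\mathbb E[D^j\,\mathbb 1\{t_j\ge t\}\mid\mathcal G]}{M\bar\theta}\le64k\,\mathbb E[D_{i,t}\mid\mathcal G].$$

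Combining far uses with the two cases gives

$$\Pr(j\text{ is cheap},\,t_j=t)\le2\Pr(\text{far use of }j\text{ at }t)+64k\,\mathbb E[D_{i,t}]\,\mathbb 1\{j\text{ is active at }t\}.$$

We sum over the sites with $T_j\ge t$, using three facts.

- At most one shortcut is used in a round, so the far-use probabilities sum to at most $4M\,\mathbb E[b_t-q_t]$.
- Each row has $\kappa$ active sites. The intervals $[\alpha_i,\beta_{i+1}]$ of equal parity are disjoint, so $\sum_iD_{i,t}\le2V_t(1)$.
- The cap equals $1$ with probability $\frac12$, so $\mathbb E V_t(1)$ is at most twice the expected rent.

As $\kappa k=M$, the sum is at most $256M\,\mathbb E\ell_t$. Summing over $t$ gives $Z\le256M\,\mathfrak R$. With (4), this yields $\mathfrak R\ge k/1088$. Some fixed $\theta$ attains at least this average.

**Profit.** Take $r(q)=q$. The menu that offers each possible cap $b$ at $w(b)+\sigma b$ is degradation-free. Its profit tends to $b-w(b)$ as $\sigma\to0$.

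Every affordable action $(e,q)$ satisfies

$$(b-w(b))-(q-e)\ge(b-q)/4.$$

For human work, this follows from the slopes of $w$. For GenAI, it follows from $b-w(b)\ge b/4+1/8$. The profit regret is therefore at least a quarter of the loss. □

## 6 RELATED WORK

### 6.1 Creator Economy

The budget model and the notion of effort degradation come from Liu et al. [8], who build on Zhu et al. [14]. Against the degradation-free benchmark, Theorem 3 and (1) replace their polynomial bound with a polylogarithmic one and remove the parametric family. Their relaxed problem lets the platform give up a fraction of quality and charges a fixed penalty for violations. We charge the actual degradation, and our profit bound does not cover cases where giving up quality is profitable. Yao et al. [12] study competition between humans and GenAI. Chaimanowong [2] studies compensation without a detector.

### 6.2 Learning for Contract Design

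Online contract design was developed in [5, 13]. For a fixed number $m\ge2$ of stochastic outcomes, Ai et al. [1] establish the minimax rate $\tilde\Theta(T^{m/(m+1)})$. Our model has a continuum of outcomes, but production is deterministic and common to all creators.

Finding the cost of an observable action by binary search is standard [10, 11], and Step 1 and Theorem 3 adapt it. Its cost grows linearly with the number of actions. For $1/\epsilon$ quality levels, this suggests a regret of $\min_\epsilon(1/\epsilon+\epsilon T)\asymp\sqrt T$. Step 2 and Algorithm 2 go below this rate by confining each experiment. With adversarial arrivals and unknown responses, linear regret can be unavoidable in other incentive models [7].

### 6.3 Dynamic Pricing

Kleinberg and Leighton [6] introduced the regret analysis of posted prices, including the case of a common unknown value. The closest nonparametric result is that of Mao et al. [9]. They price an unknown Lipschitz function with an observed context and one offer per round, and their optimal rate in one dimension is $\sqrt T$. In our problem the cap is hidden, but a creator who declines an offer can fall back to a nearby one.

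Menus are known to speed up learning in single-item pricing [3, 15], and Zuo [15] emphasizes the trade-off between rent and efficiency. The price increments in Step 2 borrow the idea of ascending multi-item auctions [4]. We know of no earlier regret bounds for nonparametric contracts with a common cost curve and hidden budgets.

## 7 CONCLUSION

For myopic creators with a common deterministic technology, we determined the cost of learning to prevent effort degradation, up to logarithmic factors. It is $T^{1/4}$ for i.i.d. arrivals and $T^{1/3}$ for adversarial arrivals, and at most polylogarithmic per creator for a fixed population. A GenAI detector does not improve either exponent.

Our algorithms use very small price differences, so they rely on exact quality measurements and exact best responses. The rates under noisy quality, and the optimal logarithmic factors, remain open.

## A PROOF

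### A.1 Proof of Lemma 1

Every item $y'\le b$ can be reached with effort $c(y')$, which is within budget. The creator's utility is therefore at least $\max_{y'\le b}u(y')$.

Her action $(e,q)$ and her pick $y\le q\le b$ satisfy $f(q)-e\le p(y)-c(y)=u(y)$. Hence $y$ attains the maximum and her rent equals $u(y)$. Finally, $b-q\le b-y$. □

### A.2 Proof of Lemma 2

A binomial variable $Y$ with mean $\mu$ satisfies

$$\mathbb Ee^{Y}\le e^{(e-1)\mu}\le e^{2\mu},\qquad\mathbb Ee^{-Y}\le e^{-(1-1/e)\mu}\le e^{-\mu/2}.$$

By Markov's inequality, each of the two bounds fails with probability at most $e^{-\lambda}$. There are at most $4T^2$ intervals and $T^2$ windows, and $8T^4e^{-\lambda}\le1/T$. □

### A.3 Proof of Lemma 3

By (c), the tail test passes after $n\le5N$ rounds. That window has exactly $9\lambda$ caps in $[y,1]$. By (a) and (b), each trial then meets between $1$ and $41\lambda$ such creators. All other creators keep their regular items.

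An accepted price is at least $c(y)$, since item $0$ has nonnegative rent. A rejected price is at most $c(y)+\xi$, since base rents are at most $\xi$. After at most $L$ trials, the upper endpoint lies in $[c(y),c(y)+2\xi]$. □

### A.4 Proof of Lemma 4

Known items have strictly increasing rents, with $u(x)\in[\nu(x),\nu(x)+\xi]$. The function $\nu$ is constant on each region, and both endpoints of a region are known. Also, $\xi<2^{-3K}\le\delta$.

*Accuracy.* We maintain $a_y\le c(y)+\xi$. This holds initially by (2) and the monotonicity of $c$. A raise occurs only when a known $x>y$ in the same region is picked. Then $u(y)\le u(x)\le\nu(y)+\xi$, which says $a_y+s_y\le c(y)+\xi$. So the invariant is preserved.

When $y$ is picked, its rent is at least that of the region's left endpoint. Hence $a_y+s_y\ge c(y)$. The returned estimate therefore has error in $[0,2\xi]$.

*Containment.* The invariant gives $u(y)\le\nu(y)+\xi+\delta<\nu(y)+2\delta$. This is below the rent of the region's right endpoint. So a creator picks either her regular item or a candidate in the region containing her cap.

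Each candidate is picked at most $L$ times. Each pick adds degradation at most the length of its region. The regions are disjoint and have $\Lambda$ candidates each, so the added degradation is at most $\Lambda L$.

There are at most $n_c/\Lambda$ regions. Every rent is thus at most $2\delta n_c/\Lambda+\xi\le8\Lambda^{-3}+\xi$.

*Duration.* Let $y$ belong to the cell $[x,x')$. The value $a_y$ starts at $\hat c(x)$ and stays at most

$$c(y)+\xi\le\hat c(x')+\xi\le\hat c(x)+D+\xi.$$

It is therefore raised at most $\Lambda^2+1$ times before the first pick.

After a pick with step $s>\xi$, we have $c(y)\le a_y+s$. So $a_y$ can rise by at most $s+\xi<2s$, which allows at most three raises before the next pick. In total, each candidate is raised at most $\Lambda^2+1+3L$ times.

Consider the region of $H_i$ and a creator whose cap lies in the smallest interval containing $H_{i+1}$. Her regular item lies in the region and above all its candidates. She therefore either picks one of these candidates or causes all the unfinished ones to be raised. After $O(\Lambda^2L)$ such creators, the region is finished.

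That interval has mass at least $4\lambda\Lambda/N$. By (a), such a creator arrives in every window of $\lceil N/\Lambda\rceil$ rounds. This holds for all regions simultaneously, which gives the stated duration. □
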